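\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\unit}{unit}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\step}{step}

\title{Sketching Neural Tangent Kernels of Any Depth\\ in Input Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feature map for the Neural Tangent Kernel (NTK) turns learning with an infinitely wide network into linear regression. Zandieh (2021) approximated the depth-$L$ ReLU NTK to relative error $\eps$, with probability $1-\delta$, by $O(\eps^{-2}\log\frac1\delta)$ features computable in time $\widetilde O(L^{11}\eps^{-6.7}+L^3\eps^{-2}\nnz(x))$. We obtain the same guarantee and dimension in time $O((\eps^{-2}\log\frac1\eps+\eps^{-1}\nnz(x))\log\frac1\delta)$, which does not depend on $L$. For constant $\delta$, a variant takes time $O(\nnz(x)+\eps^{-2}\log\frac1\eps)$. We prove that the dimension is optimal at every depth $L\ge2$. For the convolutional NTK with pooling, the earlier sketch spends $\widetilde O(L^{11}\eps^{-6.7})$ operations on each pixel. Ours transforms a whole image in time $O(\nnz(x))+\mathrm{poly}(L,1/\eps)\log\frac1\delta$.
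\end{abstract}

\section{Introduction}
Gradient descent on a very wide network with the squared loss behaves like kernel regression with the Neural Tangent Kernel (NTK)~\cite{JGH18}. The counterpart for convolutional networks is the CNTK~\cite{ADH19}. Exact regression with either kernel involves all pairs of training points, and a single evaluation of the CNTK with pooling involves all pairs of pixels.

Zandieh~\cite{Zan21}, and then Zandieh et al.~\cite{ZHA21}, avoided these costs with data oblivious feature maps. The output of their NTK map is short, but computing it on a vector $x$ takes time
\begin{equation}\label{eq:old}
O\Big(\frac{L^{11}}{\eps^{6.7}}\log^3\frac{L}{\eps\delta}+\frac{L^3}{\eps^2}\log\frac{L}{\eps\delta}\cdot\nnz(x)\Big),
\end{equation}
where $L$ is the depth and $\nnz(x)$ is the number of nonzero entries. We show that the depth need not enter this bound at all, even through a logarithm.

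\paragraph{Problem Definition.} Let $\Theta^{(L)}_{ntk}$ be the depth-$L$ ReLU NTK. The task is to draw a map $\Psi:\RR^d\to\RR^s$, without seeing the data, such that every fixed pair $y,z\in\RR^d$ satisfies
\begin{equation}\label{eq:goal}
\Pr\Big[\big|\ip{\Psi(y),\Psi(z)}-\Theta^{(L)}_{ntk}(y,z)\big|>\eps\,\Theta^{(L)}_{ntk}(y,z)\Big]\le\delta .
\end{equation}
We want both $s$ and the time to evaluate $\Psi$ on one input to be small.

\subsection{Overview of Techniques and Contributions}
Our main result, Theorem~\ref{thm:ntk}, achieves \eqref{eq:goal} with $s=O(\eps^{-2}\log\frac1\delta)$ and replaces \eqref{eq:old} by
\[
O\Big(\frac1{\eps^2}\log\frac1\eps\log\frac1\delta+\frac1\eps\log\frac1\delta\cdot\nnz(x)\Big).
\]
The second term is the cost of the sparse Johnson--Lindenstrauss transform for the \emph{linear} kernel~\cite{KN14}. The first is $O(\log\frac1\eps)$ operations per output coordinate, and Theorem~\ref{thm:lower} shows that the number of coordinates is optimal. For constant $\delta$ we reach $O(\nnz(x)+\eps^{-2}\log\frac1\eps)$, the cost of TensorSketch for the \emph{quadratic} kernel~\cite{PP13}. The proof has three ingredients.

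\emph{Normalization prevents errors from growing.} An additive error in a correlation $\alpha$ can be multiplied by $n$ in $\alpha^n$. We rescale each intermediate vector to unit length, which makes the error proportional to $1-|\alpha|$. A product of any number of such estimates, however dependent, loses only a constant factor (Lemma~\ref{lem:product}).

\emph{Many narrow sketches replace one wide sketch.} We concatenate $O(\eps^{-1}\log\frac1\delta)$ independent blocks of length $O(1/\eps)$. Each is bounded and has bias and variance $O(\eps)$. Only second moments are needed inside a block, and each block handles a single term of the kernel.

\emph{The deep NTK has a shallow representation.} Theorem~\ref{thm:decomp} writes the NTK exactly as a nonnegative combination of symmetrized Gaussian kernels and monomials $\alpha^n$. The weighted sum of $\log^3(n+3)$ over the monomials is bounded uniformly in $L$. Hence an average block costs as much as a constant number of FFTs of length $1/\eps$.

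The first two ingredients also give a feature map for every dot-product kernel on the sphere with nonnegative coefficients, in time independent of the degree (Corollary~\ref{cor:dot}).

For the CNTK on $d_1\times d_2$ images, the time in~\cite{Zan21} is $\widetilde O(L^{11}\eps^{-6.7}d_1d_2)$. We use normalized random convolutional networks of width $L/\eps$ as blocks, and evaluate them only near a few sampled pixels. Theorem~\ref{thm:cntk} attains the additive error bound proved in~\cite{Zan21} in time
\[
O\Big(\nnz(x)+\min\Big\{d_1d_2,\frac{L^2}\eps\Big\}\cdot\frac{L^2}{\eps^2}\log\frac L\eps\log\frac1\delta\Big).
\]
For $L\ge3$, relative error follows on replacing $\eps$ by a multiple of $\eps/L$. Section~\ref{sec:relu-cntk} explains why we pay for this conversion.

Our results are asymptotic. We have not optimized constants and report no experiments.

\subsection{Related Work}
As far as we know, \eqref{eq:old} is the best published bound for \eqref{eq:goal}. The gradient features of~\cite{ADH19} and the layerwise random features of~\cite{ZHA21} use dense layers of width $\widetilde O(L^6/\eps^4)$. Han et al.~\cite{HZL22} extend sketching to other activations whose dual kernels have rapidly convergent Taylor series.

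Sketching a dot-product kernel monomial by monomial goes back to Kar and Karnick~\cite{KK12}. Ahle et al.~\cite{AKK20} made the dependence on the degree polynomial, and Song et al.~\cite{SWYZ21} accelerated their sketch by repeated squaring. Our monomial blocks use repeated squaring with a normalization after each step. Tracking angles or relative errors of distances through a network is familiar from finite-width analyses of the NTK~\cite{BGW21,TG25}.

Our Gaussian blocks are Fourier features~\cite{RR07} computed with a structured matrix, as in~\cite{LSS13,CS16}. Mahabadi, Silwal and Wagner~\cite{MSW26} recently obtained time $\widetilde O(d+\eps^{-2})$ for radial kernels on $\RR^d$; the NTK is not shift invariant. Pennington et al.~\cite{PYK15} approximate polynomial kernels on the sphere by Fourier features. Chen and Xu~\cite{CX21} study the Taylor coefficients of the NTK at fixed depth by singularity analysis~\cite{FO90}. We use that method too, but need estimates uniform in the depth.

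The block layout is that of Kane and Nelson~\cite{KN14}. The lower bound adapts the encoding arguments of~\cite{LN17,AK17}, and the pixel sampling is an instance of Maurey's empirical method.

\section{Preliminaries and Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\otimes$ for the tensor product, $\oplus$ for concatenation, $\odot$ for the entrywise product and $t_+=\max\{t,0\}$. Scalar functions act entrywise, with $\relu(t)=t_+$ and $\step(t)=1_{t>0}$. Logarithms are natural and $\eps,\delta\in(0,\frac12)$. Implicit constants are absolute, except that for the CNTK they may depend on the filter size and the number of channels. Throughout,
\[
w_0=\lceil1/\eps\rceil,\qquad R=\lceil\eps^{-1}\log(2/\delta)\rceil,\qquad \ell_n=\log(n+3).
\]
Real arithmetic, rounding and elementary functions have unit cost. Sparse inputs are given as lists of nonzero entries. Runtimes are worst-case bounds for evaluating a map that has already been drawn. Drawing our NTK and CNTK maps is a one-time computation, polynomial in $L$, $R$ and the input dimension.

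\begin{definition}[Estimates]
A random variable $X$ is a \emph{$\gamma$-estimate} of a number $b$ at scale $\sigma$ if $|\EE X-b|\le\gamma\sigma$ and $\EE(X-b)^2\le\gamma\sigma^2$. The scale is $1$ unless stated otherwise. A \emph{sharp} $\gamma$-estimate of $\alpha\in[-1,1]$ takes values in $[-1,1]$ and has scale $1-|\alpha|$.
\end{definition}

\begin{definition}[Normalization]
For $a\in\RR^w$, let $\unit(a)\in\RR^{w+1}$ be the unit vector in the direction of $a\oplus(\frac12-\|a\|)_+$.
\end{definition}
When $\|a\|\ge\frac12$ this is $a/\|a\|$ with a zero appended. The extra coordinate keeps the map Lipschitz near the origin.

\subsection{Sketching Background}
A random matrix $S$ is a \emph{$\gamma$-sketch} for a subspace $V$ if, for all $p,p'\in V$, the variable $\ip{Sp,Sp'}$ has mean $\ip{p,p'}$ and variance at most $\gamma\|p\|^2\|p'\|^2$. A CountSketch~\cite{CCF04} with $w$ rows has one random sign per column, in a uniformly random row. It is a $\frac2w$-sketch for the whole space and is applied in time $O(\nnz(x)+w)$.

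A \emph{signed Hankel matrix} $G\in\RR^{w\times d}$ has entries $G_{ji}=g_{i+j}\sigma_i$, with independent standard Gaussians $g_m$ and uniform signs $\sigma_i$. Each row $G_j$ is a standard Gaussian vector. Applying the FFT to groups of $w\ge2$ columns computes $Gx$ in time $O((d+w)\log w)$. The following lemmas are proved in Appendix~\ref{app:tools}.

\begin{lemma}[Hankel features]\label{lem:hankel}
Let $G,G'$ be independent signed Hankel matrices with $w$ rows. Let $f(g,g')$ depend only on the projections of $g$ and $g'$ onto two fixed subspaces, each of dimension at most two. Then $\frac1w\sum_jf(G_j,G'_j)$ has mean $\EE f$ and variance at most $\frac9w\EE f^2$, where these expectations are over independent standard Gaussian vectors.
\end{lemma}

\begin{lemma}[Normalization]\label{lem:normal}
Let $a,b$ be random vectors such that $\|a\|^2,\|b\|^2,\ip{a,b}$ have means $1,1,\alpha$ and variances at most $\gamma$. Let $\tilde\alpha=\ip{\unit(a),\unit(b)}$.
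\begin{enumerate}
\item $\tilde\alpha$ is an $O(\gamma)$-estimate of $\alpha$.
\item If also $\alpha\ge0$, $\Var\|a-b\|^2\le\gamma(1-\alpha)^2$ and $\Var(\|a\|^2-\|b\|^2)\le\gamma(1-\alpha)$, then $\tilde\alpha$ is a sharp $O(\gamma)$-estimate of $\alpha$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Products]\label{lem:product}
The following hold for every $n\ge0$.
\begin{enumerate}
\item If $\tilde\alpha_1,\dots,\tilde\alpha_n$ are arbitrarily dependent sharp $\gamma$-estimates of $\alpha_1,\dots,\alpha_n$, then $\prod_i\tilde\alpha_i$ is a $16\gamma$-estimate of $\prod_i\alpha_i$.
\item If $S$ is a $\gamma$-sketch for the span of unit vectors $y,z$, then $\ip{\unit(Sy),\unit(Sz)}^n$ is an $O(\gamma)$-estimate of $\ip{y,z}^n$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Combining estimates]\label{lem:combine}
Estimates obey the following rules.
\begin{enumerate}
\item If the $X_i$ are arbitrarily dependent $\gamma$-estimates of bounded numbers $b_i$ and $\sum_i|c_i|\le2$, then $\sum_ic_iX_i$ is a $4\gamma$-estimate of $\sum_ic_ib_i$.
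\item Let $X_0,\dots,X_D$ be adapted to a filtration, with $X_0$ constant. Suppose that, given the past, $X_j$ is a $\gamma_j$-estimate of $X_{j-1}$, and that $\gamma=\sum_j\gamma_j=O(1)$. Then $X_D$ is an $O(\gamma)$-estimate of $X_0$.
\item For at most $2R$ independent $O(\eps)$-estimates $X_i\in[-2,2]$ of numbers $b_i$, we have $|\frac1R\sum_i(X_i-b_i)|=O(\eps)$ with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}

\section{Fully Connected Neural Tangent Kernel}
We first recall the kernel and decompose it into simple pieces. We then sketch the pieces.

\subsection{ReLU-NTK}
\begin{definition}[ReLU-NTK function]
The arc-cosine kernels~\cite{CS09} are $\kappa_0(\alpha)=1-\frac1\pi\arccos\alpha$ and $\kappa_1(\alpha)=\alpha\kappa_0(\alpha)+\frac1\pi\sqrt{1-\alpha^2}$. Let $\Sigma_0(\alpha)=K^{(0)}(\alpha)=\alpha$, $\Sigma_h=\kappa_1\circ\Sigma_{h-1}$ and $K^{(h)}=K^{(h-1)}\kappa_0(\Sigma_{h-1})+\Sigma_h$. Equivalently,
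\begin{equation}\label{eq:K}
K^{(L)}=\sum_{h=0}^L\Sigma_h\prod_{i=h}^{L-1}\kappa_0(\Sigma_i).
\end{equation}
\end{definition}
By~\cite[Theorem 1]{Zan21} (see also~\cite{BM19}),
\[
\Theta^{(L)}_{ntk}(y,z)=\|y\|\|z\|\,K^{(L)}\Big(\frac{\ip{y,z}}{\|y\|\|z\|}\Big).
\]
The Taylor coefficients of each of $\kappa_0,\kappa_1$ are nonnegative and sum to one. Therefore
\[
k(\alpha):=\frac{K^{(L)}(\alpha)}{L+1}=\sum_{n\ge0}a_n\alpha^n,\qquad a_n\ge0,\quad\sum_na_n=1 .
\]
Apart from $a_0$, most of this mass lies at degrees of order $L^2$. We move nearly all of it to the symmetrized Gaussian kernels
\begin{equation}\label{eq:J}
J_t(\alpha)=e^{-t(1-\alpha)}+(-1)^te^{-t(1+\alpha)}=2\sum_{n\equiv t\ (\mathrm{mod}\ 2)}\frac{e^{-t}t^n}{n!}\alpha^n,\qquad t=1,2,\dots
\end{equation}
What remains must have nonnegative coefficients, since it too has to be realized by features.

\begin{theorem}\label{thm:decomp}
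There is an absolute constant $C_0$ with the following property. For $L\ge2$, let $m_t=(a_t-t^{-1.1})_+$ if $C_0L^{5/3}\le t\le L^3$, and $m_t=0$ otherwise. Then
\[
k(\alpha)=\sum_tm_tJ_t(\alpha)+\sum_nr_n\alpha^n,\qquad\text{where}\quad 0\le r_n\le a_n\quad\text{and}\quad\sum_nr_n\ell_n^3=O(1).
\]
\end{theorem}
The proof is in Appendix~\ref{app:ntk}.

\subsection{NTK Sketch}
Each piece in Theorem~\ref{thm:decomp} receives a number of blocks roughly proportional to its weight.

\begin{definition}[NTK Sketch Algorithm]\label{def:ntk}
Every use of $S$ or $S'$ below is a fresh CountSketch with $w_0$ rows, and every use of $G$ or $G'$ is a fresh signed Hankel matrix. The same matrices serve all inputs.
\begin{enumerate}
\item A \emph{Gaussian block} of index $t$ maps a unit vector $x$ to $\sqrt{2/w_0}\cos(\sqrt t\,G\unit(Sx))$, where $G$ has $w_0$ rows. For odd $t$, use $\sin$ in place of $\cos$.
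\item A \emph{monomial block} of index $0$ outputs the scalar $1$. For index $n\ge1$, let $G,G'$ have $w=\lceil\ell_n/\eps\rceil$ rows and define
\[
v_1=\unit(Sx),\qquad v_{2j}=\unit\Big(\frac{Gv_j\odot G'v_j}{\sqrt w}\Big),\qquad v_{2j+1}=\unit\Big(\frac{Gv_{2j}\odot G'v_1}{\sqrt w}\Big).
\]
Compute $v_n$, which takes at most $2\log_2n$ multiplication steps, and output $\unit(S'v_n)$.
\item Split each of $(m_t)$ and $(r_n)$ into its even and odd parts. For each of these four sequences, let $Q_n$ be the sum of its terms of index at least $n$. Create $\lfloor RQ_n\rfloor-\lfloor RQ_{n+1}\rfloor$ blocks of index $n$, Gaussian for $m$ and monomial for $r$.
\item Call the resulting blocks $B_1,B_2,\dots$; there are at most $2R$. Set $\Psi^{(L)}_{ntk}(0)=0$, and otherwise
\[
\Psi^{(L)}_{ntk}(x)=\|x\|\sqrt{\frac{L+1}R}\ \bigoplus_iB_i\Big(\frac x{\|x\|}\Big).
\]
\end{enumerate}
\end{definition}

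Running this algorithm with $\eps$ reduced by a constant factor gives the main theorem.

\begin{theorem}\label{thm:ntk}
For all $d\ge1$, $L\ge2$ and $\eps,\delta\in(0,\frac12)$ there is a randomized map $\Psi^{(L)}_{ntk}:\RR^d\to\RR^{s^*}$ with $s^*=O(\eps^{-2}\log\frac1\delta)$ such that:
\begin{enumerate}
\item The relative error bound \eqref{eq:goal} holds for every $y,z\in\RR^d$.
\item $\Psi^{(L)}_{ntk}(x)$ is computable in time $O\big(\eps^{-2}\log\frac1\eps\log\frac1\delta+\eps^{-1}\log\frac1\delta\cdot\nnz(x)\big)$.
\end{enumerate}
There are also maps with the same dimension and error bound whose runtimes are, respectively,
\[
O\Big(d\log d+\frac1{\eps^2}\log\frac1\delta\log\frac d{\eps\delta}\Big)\qquad\text{and}\qquad O\Big(\nnz(x)+\frac1{\eps^2\delta}\log\frac1{\eps\delta}\Big).
\]
\end{theorem}

Without Theorem~\ref{thm:decomp}, the same blocks handle arbitrary coefficients at the price of two more logarithms.

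\begin{corollary}\label{cor:dot}
Let $f(\alpha)=\sum_nc_n\alpha^n$ with $c_n\ge0$ and $\sum_nc_n\le1$. There is a randomized map $\Psi$ into $O(\eps^{-2}\log\frac1\delta)$ dimensions such that $|\ip{\Psi(y),\Psi(z)}-f(\ip{y,z})|\le\eps$ with probability at least $1-\delta$ for each pair of unit vectors. Its runtime is $O((\eps^{-2}\log^3\frac1\eps+\eps^{-1}\nnz(x))\log\frac1\delta)$.
\end{corollary}

The dimension in Theorem~\ref{thm:ntk} cannot be improved, however much time is allowed.

\begin{theorem}\label{thm:lower}
Let $L\ge2$, let $\eps,\delta$ be below a sufficiently small absolute constant, and let $d\ge\eps^{-2}\delta^{-1}$. Any randomized map $\Psi:\RR^d\to\RR^s$ satisfying \eqref{eq:goal} for all $y,z$ has $s=\Omega(\eps^{-2}\log\frac1\delta)$.
\end{theorem}
These three results are proved in Appendix~\ref{app:sketch}.

\section{Convolutional Neural Tangent Kernel}
We consider the CNTK of~\cite{ADH19} with global average pooling and zero padding. Images lie in $\RR^{d_1\times d_2\times c}$ and filters have size $q\times q$ with $q$ odd. As in the runtime bound of~\cite{Zan21}, $q$ and $c$ are treated as constants.

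\subsection{ReLU-CNTK}\label{sec:relu-cntk}
Let $\mathcal V=[d_1]\times[d_2]$ be the set of pixels, $x_v\in\RR^c$ the value of $x$ at $v$, and $\mathcal A=\{-\frac{q-1}2,\dots,\frac{q-1}2\}^2$ the set of offsets. For a pair $e=(v,v')$ put $e+a=(v+a,v'+a)$. Quantities indexed outside the image are zero, and $0/0=0$. We use the form of the kernel derived in~\cite[Section 4.1]{Zan21}.

\begin{definition}[ReLU-CNTK]
Let $N^{(0)}_v(x)=q^2\|x_v\|^2$ and $N_v^{(h)}=q^{-2}\sum_{a\in\mathcal A}N^{(h-1)}_{v+a}$. For images $y,z$ and $e=(v,v')$, let $D_e^{(h)}=(N_v^{(h)}(y)N_{v'}^{(h)}(z))^{1/2}$, $\Gamma^{(0)}_e=\ip{y_v,z_{v'}}$ and $\Pi^{(0)}=0$. For $1\le h\le L$ define
\begin{gather*}
A_e^{(h)}=\frac{\sum_a\Gamma^{(h-1)}_{e+a}}{D_e^{(h)}},\qquad
\Gamma_e^{(h)}=\frac{D_e^{(h)}\kappa_1(A_e^{(h)})}{q^2},\qquad
\dot\Gamma_e^{(h)}=\frac{\kappa_0(A_e^{(h)})}{q^2},\\
\Pi_e^{(h)}=\sum_a\big[\Pi^{(h-1)}\odot\dot\Gamma^{(h)}+\Gamma^{(h)}\big]_{e+a}\quad(h<L),\qquad
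\Pi^{(L)}=\Pi^{(L-1)}\odot\dot\Gamma^{(L)}.
\end{gather*}
The kernel is $\Theta^{(L)}_{cntk}(y,z)=(d_1d_2)^{-2}\sum_e\Pi^{(L)}_e$.
\end{definition}

For a nonzero image, define a scale, a distribution on pixels, and patch weights by
\[
\Lambda(x)=\frac{\sqrt{L-1}}{q\,d_1d_2}\sum_v\sqrt{N_v^{(L)}(x)},\qquad
p_v(x)\propto\sqrt{N_v^{(L)}(x)},\qquad
\omega^{(h)}_{v,a}(x)=\sqrt{\frac{N^{(h-1)}_{v+a}(x)}{q^2N_v^{(h)}(x)}} .
\]
Set $\Lambda(0)=0$. Call a node $(h,v)$ \emph{live} if $N_v^{(h)}(x)>0$. At a live node, $\sum_a(\omega_{v,a}^{(h)})^2=1$.

The proof of~\cite[Theorem 3]{Zan21} bounds the sketching error by $\frac\eps9\Lambda(y)\Lambda(z)$. It then passes to relative error using the inequality $\Theta_{cntk}^{(L)}\ge\frac19\Lambda(y)\Lambda(z)$. That inequality fails in general. For $L=2$ and one-pixel images $z=-y$, the kernel is zero, and Appendix~\ref{app:cntk} shows a failure at large depth as well. We therefore state the additive bound, and convert it using the following weaker inequality, proved in the same appendix.

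\begin{lemma}\label{lem:cntklower}
For $L\ge3$ and all images, $\Theta^{(L)}_{cntk}(y,z)\ge\Lambda(y)\Lambda(z)/(2\pi q^4(L-1))$.
\end{lemma}

\subsection{CNTK Sketch}
A block keeps two unit vectors at each live node: $\phi$ for the covariance and $\psi$ for the tangent kernel. Put $\lambda_h=1/h$ for $h<L$ and $\lambda_L=0$.

\begin{definition}[CNTK Sketch Algorithm]
The zero image is mapped to zero. For any other image, carry out steps 1--3 independently $R$ times.
\begin{enumerate}
\item Sample $w_0$ pixels independently from $p(x)$, using Lemma~\ref{lem:sample} in Appendix~\ref{app:cntksketch}.
\item Let $\phi_v^{(0)}=\psi_v^{(0)}=x_v/\|x_v\|$. Each layer $h=1,\dots,L$ has independent signed Hankel matrices $G_h,G_h'$ with $w=\lceil L/\eps\rceil$ rows, shared by all pixels. At a live node $(h,v)$ define
\begin{align*}
\mu&=\bigoplus_a\omega^{(h)}_{v,a}\phi^{(h-1)}_{v+a},\qquad
\nu=\bigoplus_a\omega^{(h)}_{v,a}\psi^{(h-1)}_{v+a},\qquad
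\phi_v^{(h)}=\unit\Big(\sqrt{\tfrac2w}\relu(G_h\mu)\Big),\\
\psi_v^{(h)}&=\unit\Big(\sqrt{\tfrac{2(1-\lambda_h)}w}\,\big(\step(G_h\mu)\odot G_h'\nu\big)\ \oplus\ \sqrt{\tfrac{2\lambda_h}w}\relu(G_h\mu)\Big).
\end{align*}
Other nodes carry zero vectors. Compute $N,\phi,\psi$ only at the nodes on which the sampled pixels of layer $L$ depend.
\item Let $\bar\psi$ be the average of $\psi_v^{(L)}$ over the sample. With a fresh $w_0$-row CountSketch $S$, output $B(x)=\|\bar\psi\|\unit(S\bar\psi/\|\bar\psi\|)$.
\item With the estimate $\tilde\Lambda(x)$ of Lemma~\ref{lem:sample}, return $\Psi^{(L)}_{cntk}(x)=\tilde\Lambda(x)R^{-1/2}\bigoplus_{i=1}^RB_i(x)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:cntk}
For all $d_1,d_2\ge1$, $L\ge2$ and $\eps,\delta\in(0,\frac12)$ there is a randomized map $\Psi^{(L)}_{cntk}$ into $O(\eps^{-2}\log\frac1\delta)$ dimensions such that:
\begin{enumerate}
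\item For all images $y,z$, with probability at least $1-\delta$,
\[
\big|\ip{\Psi^{(L)}_{cntk}(y),\Psi^{(L)}_{cntk}(z)}-\Theta^{(L)}_{cntk}(y,z)\big|\le\eps\,\Lambda(y)\Lambda(z).
\]
\item The runtime is $O\big(\nnz(x)+\min\{d_1d_2,L^2/\eps\}\,L^2\eps^{-2}\log\frac L\eps\log\frac1\delta\big)$.
\end{enumerate}
For $L\ge3$, the error $\eps\,\Theta^{(L)}_{cntk}(y,z)$ is achieved with $O(L^2\eps^{-2}\log\frac1\delta)$ dimensions in time
\[
O\big(\nnz(x)+\min\{d_1d_2,L^3/\eps\}\,L^4\eps^{-2}\log\tfrac L\eps\log\tfrac1\delta\big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:cntksketch}. In both versions the coefficient of $\nnz(x)$ is independent of $L,\eps,\delta$, and the remaining cost is bounded independently of the image size.

\appendix
\section{Sketching Background: Proofs}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:hankel}]
The mean is correct because the rows are standard Gaussian. Let the columns of $U,U'$ be orthonormal bases of the two subspaces, and regard $f$ as a function of $\xi_j=(U^\top G_j,U'^\top G'_j)$. Given the signs, the $\xi_j$ are jointly Gaussian and each is standard. Their cross-covariances $C_{jl}$ are block diagonal, with operator norm at most one.

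If $u_i$ are the rows of $U$, taken to be zero outside the index range, the first block of $C_{jl}$ is
\[
\sum_i\sigma_i\sigma_{i+j-l}\,u_iu_{i+j-l}^\top .
\]
For $j\ne l$, the sign products in this sum are orthonormal and have mean zero. The block thus has mean zero, and its expected squared Frobenius norm is $\sum_i\|u_i\|^2\|u_{i+j-l}\|^2$. Summing over $l\ne j$ gives at most $(\sum_i\|u_i\|^2)^2\le4$. The second block is analogous. Hence $\EE C_{jl}=0$ for $l\ne j$, and $\sum_{l\ne j}\EE\|C_{jl}\|_F^2\le8$.

Let $f_m$ be the symmetric tensor of order-$m$ Hermite coefficients of $f$, normalized so that $\sum_m\|f_m\|^2=\EE f^2$. Mehler's formula~\cite[Chapter 4]{Jan97} states that
\[
\EE[f(\xi_j)f(\xi_l)\mid\text{signs}]=(\EE f)^2+\sum_{m\ge1}\ip{f_m,C_{jl}^{\otimes m}f_m}.
\]
For $j\ne l$ the term $m=1$ has mean zero, and the terms $m\ge2$ total at most $\|C_{jl}\|_F^2\,\EE f^2$. The variance of the average is therefore at most $(w+8w)\EE f^2/w^2$.
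\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
The map $a\mapsto a\oplus(\frac12-\|a\|)_+$ is $\sqrt2$-Lipschitz and its values have norm at least $1/\sqrt8$. Radial projection is $\sqrt8$-Lipschitz on such vectors, so $\unit$ is $4$-Lipschitz.

Put $A=\|a\|^2$ and $B=\|b\|^2$. In each part we define an error $Y$, a mean-zero linear term $Y_1$, and $Z\ge0$ with $\EE Z^2\le4\gamma$ and $|Y_1|\le2Z$. It suffices to prove the pointwise bounds
\begin{equation}\label{eq:pointwise}
|Y|=O(Z),\qquad|Y-Y_1|=O(Z^2).
\end{equation}
When $Z\le\frac12$ the second implies the first, and when $Z>\frac12$ the first implies the second.

For part 1, take $Y=\tilde\alpha-\alpha$ and
\[
Y_1=\ip{a,b}-\tfrac\alpha2(A+B),\qquad Z^2=(A-1)^2+(B-1)^2+(\ip{a,b}-\alpha)^2.
\]
If $Z\le\frac12$, then $A,B\in[\frac12,\frac32]$ and $\tilde\alpha=\ip{a,b}/\sqrt{AB}$, so Taylor's theorem gives \eqref{eq:pointwise}. Otherwise $|Y|\le2\le4Z$.

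For part 2, let $u=1-\alpha$. If $u=0$, then $a=b$ almost surely and $\tilde\alpha=1$. Otherwise $Q=\|a-b\|^2/(2u)$ has mean one. Take $Y=(1-\tilde\alpha)/u-1$ and
\[
Y_1=Q-\tfrac12(A+B),\qquad Z^2=(A-1)^2+(B-1)^2+(Q-1)^2+(A-B)^2/u.
\]
If $Z\le\frac12$, then $(\sqrt A-\sqrt B)^2\le(A-B)^2\le uZ^2$, and so
\[
1+Y=\frac{Q-(\sqrt A-\sqrt B)^2/(2u)}{\sqrt{AB}}=1+Y_1+O(Z^2).
\]
If $Z>\frac12$, the Lipschitz bound gives $0\le1+Y\le16Q\le16(1+Z)$, so $|Y|=O(Z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
For part 1, let $\Delta_i=\tilde\alpha_i-\alpha_i$ and $U=\sum_i(1-|\alpha_i|)$. If $U=0$, all $\Delta_i$ vanish almost surely. Otherwise put $Z=\sum_i|\Delta_i|/U$. Minkowski's inequality gives $\EE Z^2\le\gamma$. Define
\[
Y=\prod_i\tilde\alpha_i-\prod_i\alpha_i,\qquad Y_1=\sum_i\Delta_i\prod_{j\ne i}\alpha_j .
\]
Since $\prod_{j\ne i}|\alpha_j|\le e^{1-U}\le1/U$, we have $|Y_1|\le Z$ and $|\EE Y_1|\le\gamma$.

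Suppose $Z\le\frac12$. For $t\in[0,1]$, the numbers $1-|\alpha_i+t\Delta_i|$ lie in $[0,1]$ and sum to at least $U/2$. So the product of the $|\alpha_i+t\Delta_i|$, with any $r$ factors omitted, is at most $e^{r-U/2}$. Taylor's theorem in $t$ yields
\[
|Y|\le ZUe^{1-U/2}\le2Z,\qquad|Y-Y_1|\le\tfrac12Z^2U^2e^{2-U/2}\le8Z^2 .
\]
If $Z>\frac12$, then $|Y|\le2\le4Z$ and $|Y-Y_1|\le5Z\le10Z^2$. Altogether $|\EE Y|\le11\gamma$ and $\EE Y^2\le16\gamma$.

For part 2, first let $\alpha=\ip{y,z}\ge0$. Then $\Var\|S(y-z)\|^2\le4\gamma(1-\alpha)^2$. Also $\|Sy\|^2-\|Sz\|^2=\ip{S(y-z),S(y+z)}$ has variance at most $8\gamma(1-\alpha)$. Apply Lemma~\ref{lem:normal}(2), and then part 1 with $n$ equal factors.

If $\alpha<0$, use this result for $y,-z$. We have $\unit(-Sz)=-\unit(Sz)$ unless $\|Sz\|<\frac12$, which has probability at most $2\gamma$ by Chebyshev's inequality. The estimates lie in $[-1,1]$, so this event changes both moments by $O(\gamma)$.
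\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:combine}]
Part 1 follows from the triangle inequality in $\RR$ and in $L^2$. For part 2, write $\EE_j$ for expectation given the first $j$ steps. Then
\[
X_D-X_0=\sum_j(X_j-\EE_{j-1}X_j)+\sum_j(\EE_{j-1}X_j-X_{j-1}).
\]
The first sum has mean zero and, by orthogonality, second moment at most $\gamma$. The second is at most $\gamma$ in absolute value. For part 3, the average has bias $O(\eps)$. By Bernstein's inequality, with probability $1-\delta$ it deviates from its mean by $O(\sqrt{\eps\log(2/\delta)/R}+\log(2/\delta)/R)=O(\eps)$.
\end{proof}

\section{ReLU-NTK: Coefficients and Decomposition}\label{app:ntk}
We first collect estimates that hold uniformly in the depth.

\begin{lemma}\label{lem:basic}
For all $L\ge2$, $N\ge2$ and $n\ge0$:
\begin{enumerate}
\item $k(\alpha)=\Omega(1)$ on $[-1,1]$.
\item $\sum_{1\le n\le N}a_n=O(\sqrt N/L)$ and $\sum_{n>N}a_n=O(L/\sqrt N)$.
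\item $a_n=\Omega(4^{-L}(n+1)^{-3})$.
\item If $\eta=1-\cos(1/L)$, then $\eta\,k'(1-\eta)\ge1/90$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use $\kappa_1'=\kappa_0$, $\kappa_1(\alpha)\ge\alpha_+$, and $\sqrt{2u}\le\arccos(1-u)\le\pi\sqrt{u/2}$ for $u\in[0,2]$. For $\alpha<1$, the numbers $u_h=1-\Sigma_h(\alpha)>0$ satisfy
\[
u_{h+1}=\int_{1-u_h}^1\kappa_0\le u_h\Big(1-\frac{2\sqrt2}{3\pi}\sqrt{u_h}\Big),\qquad\text{so}\qquad u_{h+1}^{-1/2}\ge u_h^{-1/2}+\frac17 .
\]
Consequently, for $h\ge1$ and every $\alpha\in[-1,1]$,
\begin{equation}\label{eq:decay}
1-\Sigma_h\le49/h^2,\qquad1-\kappa_0(\Sigma_h)\le\min\{1/2,\,5/h\}.
\end{equation}

\emph{Part 1.} For $\alpha=-\cos\varphi$ with $\varphi\in[0,\frac\pi2]$, we have $\alpha\kappa_0(\alpha)\ge-\varphi(\frac\pi2-\varphi)/\pi\ge-\pi/16$. Thus the term $h=0$ of \eqref{eq:K} is always at least $-\pi/16$. The other terms are nonnegative, and $\Sigma_h\ge\kappa_1(0)=1/\pi$ for $h\ge2$. So the terms $h=0$ and $h=L$ total at least $1/10$. By \eqref{eq:decay}, $\kappa_0(\Sigma_i)\ge e^{-10/i}$. Hence each term with $\max\{2,L/2\}\le h<L$ is at least $e^{-10}/\pi$, and $K^{(L)}=\Omega(L)$.

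\emph{Part 2.} Let $\alpha=1-1/N$ and $j=\lceil7\sqrt N\rceil$. Then $\Sigma_j(0)\ge\alpha$ by \eqref{eq:decay}, and
\[
K^{(L)}(\alpha)\le K^{(L)}(\Sigma_j(0))\le K^{(L+j)}(0)\le K^{(L)}(0)+j .
\]
The middle inequality holds because $K^{(L)}(\Sigma_j(0))$ consists of the terms $h\ge j$ of $K^{(L+j)}(0)$. The last follows from the recursion. Since $\alpha^n\ge\frac14$ for $n\le N$, we obtain $\sum_{1\le n\le N}a_n\le4j/(L+1)$.

For the tail, each term of \eqref{eq:K} is at least $\alpha\kappa_0(\alpha)^L\ge1-1/N-L/\sqrt N$. Therefore
\[
(1-1/e)\sum_{n>N}a_n\le1-k(\alpha)\le1/N+L/\sqrt N .
\]

\emph{Part 3.} We have
\[
\kappa_1(\alpha)=\frac1\pi+\frac\alpha2+\frac1\pi\sum_{i\ge0}\binom{2i}i\frac{\alpha^{2i+2}}{4^i(2i+1)(2i+2)} ,
\]
whose coefficient at an even degree $n$ is $\Omega((n+1)^{-3})$. Write $\succeq$ for coefficientwise domination. Then $K^{(L)}\succeq\Sigma_L\succeq2^{2-L}\Sigma_2$ and $\Sigma_2\succeq\frac1{2\pi}\kappa_1^2\succeq\frac1{2\pi}(\frac1\pi+\frac\alpha2)\kappa_1$. This covers both parities. Finally divide by $L+1\le2^L$.

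\emph{Part 4.} At $\alpha=\cos(1/L)$, every $\Sigma_i$ lies in $[\alpha,1)$. So $\Sigma_i\ge\frac12$ and $\kappa_0'(\Sigma_i)\ge L/\pi$. Any product of at most $L$ factors $\kappa_0(\Sigma_i)$ is at least $1-\frac1\pi\ge\frac23$, and $\Sigma_i'$ is such a product. Differentiate \eqref{eq:K} and keep the $L(L+1)/2$ terms in which the derivative falls on a factor $\kappa_0(\Sigma_i)$. Each is at least $\frac12(\frac23)^2\frac L\pi$. Thus $k'(\alpha)\ge L^2/(9\pi)$, while $\eta\ge1/(3L^2)$.
\end{proof}

The next lemma says that the coefficients vary slowly within each parity class.

\begin{lemma}\label{lem:smooth}
Uniformly in $L\ge2$ and $n\ge2$, we have $|a_{n+2}-a_n|=O(n^{-2}\log n)$ and $a_n=O(n^{-1}\log n)$.
\end{lemma}
\begin{proof}
We bound $k$ on a complex domain that does not depend on $L$. The substitution $z=\cos\theta$, $0<\operatorname{Re}\theta<\pi$, continues
\[
\kappa_0=1-\theta/\pi,\qquad\kappa_1=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi
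\]
analytically to the slit plane $\mathcal U=\mathbb C\setminus\{x\in\RR:|x|\ge1\}$. For small $\theta$,
\[
\kappa_1=1-\frac{\theta^2}2+\frac{\theta^3}{3\pi}+O(|\theta|^4)=\cos\theta',\qquad\text{where}\quad\frac1{\theta'}=\frac1\theta+\frac1{3\pi}+O(|\theta|).
\]
Let $\mathcal S=\{0<|\theta|<\rho,\ |\arg\theta|<\pi/3\}$. Choose the constant $\rho\le1$ so small that $|\arg(1/\theta'-1/\theta)|<\pi/6$ on $\mathcal S$. Adding such an increment keeps $1/\theta$ in the convex cone $|\arg|<\pi/3$ and does not decrease its modulus. Hence $\theta'\in\mathcal S$ whenever $\theta\in\mathcal S$.

Both $\kappa_0$ and $\kappa_1$ map the open unit disc into itself, and $|1-\theta/\pi|\le1$ on $\mathcal S$. So the open set $\mathcal D=\{|z|<1\}\cup\cos\mathcal S\subset\mathcal U$ satisfies $\kappa_1(\mathcal D)\subset\mathcal D$, and on it $|\kappa_0|\le1$ and $|z|<2$. Put
\[
\mathcal D'=\{z\in\mathcal U:\ |z|<2,\ \kappa_1(z)\in\mathcal D\}\supset\mathcal D .
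\]
Formula \eqref{eq:K} is analytic on $\mathcal D'$. There its terms $h\ge1$ have modulus at most $2$, and its term $h=0$ is $O(1)$. Thus $|k|=O(1)$ on $\mathcal D'$.

The set $\mathcal D'$ extends past the unit circle as follows.
\begin{itemize}
\item Near $1$, it contains a sector $\{0<|1-z|<\rho',\ |\arg(1-z)|<3\pi/5\}$, because $1-\cos\theta\sim\theta^2/2$.
\item It contains all points of $\mathcal U$ near $-1$, because $\kappa_1$ tends to $0$ there.
\item It contains a neighborhood of every other point of the circle. Indeed $|\kappa_1|<1$ there, since the coefficients of $\kappa_1$ are nonnegative, sum to one, and are positive in degrees $0$ and $1$.
\end{itemize}
By compactness there is an absolute $c_0>0$ such that, for every $|z|<1$, the disc of radius $c_0|1-z^2|$ about $z$ lies in $\mathcal D'$. Cauchy's estimates give $|k^{(j)}(z)|=O(|1-z^2|^{-j})$ for $j\le2$. Hence $g(z)=(1-z^2)k(z)$ has $|g''(z)|=O(1/|1-z^2|)$.

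The coefficient of $z^n$ in $g''$ is $(n+2)(n+1)(a_{n+2}-a_n)$. Cauchy's formula on $|z|=1-1/n$ bounds it by $O(\log n)$, which is the first claim. The second follows by summing the differences, since $a_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Let $T=C_0L^{5/3}$ and $P_t(n)=e^{-t}t^n/n!$. Congruences below are modulo $2$. By \eqref{eq:J}, the stated identity holds with
\[
r_n=a_n-b_n,\qquad b_n=2\sum_{t\equiv n}m_tP_t(n)\ge0 .
\]
We use the Poisson Chernoff bound: the tail of $P_t$ starting at $n$ and pointing away from $t$ has mass at most $\exp(-(n-t)^2/(2\max\{n,t\}))$.

\emph{Nonnegativity.} Fix $n$. Call an index $t\ge T$ with $t\equiv n$ \emph{near} if $|n-t|\le t^{4/5}$, and \emph{far} otherwise. For large $C_0$, a near index has $n\in[t/2,2t]$, so $n\ge C_0/2$. By Lemma~\ref{lem:smooth},
\[
|a_t-a_n|+n^{-1/5}a_n=O(t^{-1.2}\log t)\le t^{-1.1}.
\]
Thus $m_t\le(1-n^{-1/5})a_n$ for near $t$. As a function of real $t>0$, $P_t(n)$ is unimodal, has integral one, and has maximum at most $1/\sqrt{2\pi n}$. Comparing the sum with the integral gives $2\sum_{t\equiv n}P_t(n)\le1+n^{-1/2}$. The near indices, if there are any, therefore contribute to $b_n$ at most
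\[
(1-n^{-1/5})(1+n^{-1/2})\,a_n\le\Big(1-\frac1{n+1}\Big)a_n .
\]

For a far index, the Chernoff bound gives $P_t(n)\le\exp(-\max\{n,t\}^{3/5}/8)$, as one checks separately for $n\le2t$ and $n>2t$. Since $\sum_tm_t\le1$, the far indices contribute at most
\[
2\exp(-n^{3/5}/16)\exp(-C_0^{3/5}L/16).
\]
By Lemma~\ref{lem:basic}(3), this is at most $a_n/(n+1)$ for all $n$ and $L$ once $C_0$ is large. Hence $b_n\le a_n$.

\emph{The weighted sum.} Lemma~\ref{lem:basic}(2) shows that $\sum_na_n\ell_n^3$ is finite. The numbers $2P_t(n)$ with $n\equiv t$ total $J_t(1)\ge1-e^{-2t}$, and those with $n<t-t^{4/5}$ total at most $2\exp(-t^{3/5}/2)$. For $n\ge t-t^{4/5}$ we have $\ell_n^3\ge\ell_t^3-O(1)$. It follows that $2\sum_{n\equiv t}P_t(n)\ell_n^3\ge\ell_t^3-O(1)$, and so
\[
\sum_nr_n\ell_n^3\le O(1)+\sum_{t\ge1}(a_t-m_t)\ell_t^3 .
\]
By Lemma~\ref{lem:basic}(2), the range $t<T$ contributes $O(L^{-1/6}\log^3L)$. The range $T\le t\le L^3$ contributes at most $\sum_tt^{-1.1}\ell_t^3=O(1)$. Applying the tail bound of Lemma~\ref{lem:basic}(2) to dyadic intervals, the range $t>L^3$ contributes $O(L^{-1/2}\log^3L)$. All three are $O(1)$.
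\end{proof}

\section{NTK Sketch: Analysis and Optimality}\label{app:sketch}

\begin{lemma}[Blocks]\label{lem:block}
Let $y,z$ be unit vectors and $\alpha=\ip{y,z}$. For each block $B$ of Definition~\ref{def:ntk}, $\ip{B(y),B(z)}\in[-2,2]$. Moreover:
\begin{enumerate}
\item A Gaussian block of index $t$ gives an $O(\eps)$-estimate of $J_t(\alpha)$, in time $O(\nnz(x)+\eps^{-1}\log\frac1\eps)$.
\item A monomial block of index $n$ gives an $O(\eps)$-estimate of $\alpha^n$, in time $O(\nnz(x)+\eps^{-1}\ell_n^2\log\frac{\ell_n}\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every output has squared norm at most $2$. The runtimes follow from the costs of CountSketch and Hankel multiplication.

For a Gaussian block, let $\beta=\ip{\unit(Sy),\unit(Sz)}$. The coefficients in \eqref{eq:J} total at most $2$. So Lemmas~\ref{lem:product}(2) and~\ref{lem:combine}(1) show that $J_t(\beta)$ is an $O(\eps)$-estimate of $J_t(\alpha)$. Standard Gaussians $\xi,\xi'$ with correlation $\beta$ satisfy $\EE\cos(\sqrt t(\xi\mp\xi'))=e^{-t(1\mp\beta)}$. By the product-to-sum formulas and Lemma~\ref{lem:hankel}, given $S$, the inner product of the outputs has mean $J_t(\beta)$ and variance $O(\eps)$. Apply Lemma~\ref{lem:combine}(2).

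For a monomial block we may assume $n\ge1$. A multiplication step applies the linear map $M\mapsto w^{-1/2}(G_j^\top MG_j')_{j\le w}$ to a tensor product of two unit vectors, and then normalizes. Given the earlier steps, the tensors arising from $y$ and $z$ lie in $V\otimes V'$ with $\dim V,\dim V'\le2$. For independent standard Gaussian vectors $g,g'$,
\[
\EE(g^\top Mg')(g^\top M'g')=\ip{M,M'},\qquad\EE(g^\top Mg')^4=3\,\EE\|Mg'\|^4\le9\|M\|_F^4 .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:hankel}, the linear map is an $\frac{81}w$-sketch for $V\otimes V'$.

Write $\beta_j=\ip{v_j(y),v_j(z)}$. After $v_j$ has been computed, let $X$ be the value that $\beta_n$ would take if all remaining steps obeyed $\beta_{2i}=\beta_i^2$ and $\beta_{2i+1}=\beta_{2i}\beta_1$ exactly. Then $X=\beta_j^e\beta_1^f$ for deterministic integers $e,f\ge0$. Before the first CountSketch put $X=\alpha^n$, and after the last put $X=\ip{B(y),B(z)}$.

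By Lemma~\ref{lem:product}(2), each new value of $X$ is, given the past, an estimate of the previous value. Its parameter is $O(1/w_0)$ for each of the two CountSketches, and $O(1/w)$ for each of the $O(\ell_n)$ multiplications. In a multiplication the factor $\beta_1^f\in[-1,1]$ is already fixed. The parameters total $O(\eps)$, so Lemma~\ref{lem:combine}(2) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ntk}]
It suffices to obtain error $O(\eps)$ with probability $1-O(\delta)$ and then rescale the parameters. By homogeneity we may take $y,z$ to be unit vectors, with $\alpha=\ip{y,z}$. The dimension is at most $2R(w_0+1)=O(\eps^{-2}\log\frac1\delta)$.

\emph{Allocation of blocks.} Let $(c_n)$ be one of the four sequences, and let $n_0<n_1<\cdots$ list its parity class. For a sequence $f$ that is of bounded variation, or is nonnegative and increasing,
\begin{equation}\label{eq:abel}
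\sum_ic_{n_i}f(n_i)=Q_{n_0}f(n_0)+\sum_{i\ge1}Q_{n_i}\big(f(n_i)-f(n_{i-1})\big).
\end{equation}
Summing $f/R$ over the blocks created for this sequence gives the same expression, with each $Q$ replaced by $\lfloor RQ\rfloor/R\in[Q-\frac1R,Q]$.

\emph{Error.} On a parity class, each of $n\mapsto\alpha^n$ and $n\mapsto J_n(\alpha)$ is a sum of at most two monotone sequences in $[-1,1]$. For these functions the replacement changes \eqref{eq:abel} by $O(1/R)=O(\eps)$. Let $b_i$ be the quantity that block $i$ estimates. Theorem~\ref{thm:decomp} then gives $\frac1R\sum_ib_i=k(\alpha)+O(\eps)$. By Lemmas~\ref{lem:block} and~\ref{lem:combine}(3), with probability $1-\delta$,
\[
\Big|\frac1R\sum_i\ip{B_i(y),B_i(z)}-k(\alpha)\Big|=O(\eps).
\]
By Lemma~\ref{lem:basic}(1), the right side is $O(\eps)k(\alpha)$.

\emph{Runtime.} For the increasing function $f(n)=\ell_n^3$, the replacement can only decrease \eqref{eq:abel}. The sum of $\ell_n^3$ over all monomial blocks is therefore at most $R\sum_nr_n\ell_n^3=O(R)$. Since $\ell_n^2\log\frac{\ell_n}\eps=O(\ell_n^3\log\frac1\eps)$, Lemma~\ref{lem:block} bounds the total time by $O(R(\nnz(x)+\eps^{-1}\log\frac1\eps))$.

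\emph{The first variant.} Pad $d$ to a power of two. As in~\cite{AC09}, compute $HDx$ once, where $H$ is the orthogonal Hadamard matrix and $D$ is a diagonal matrix of random signs. Apply Hoeffding's inequality to an orthonormal basis of the span of $y,z$. With probability $1-\delta$, all $p$ in this span satisfy
\[
\|HDp\|_\infty^2\le\frac{4\log(4d/\delta)}d\,\|p\|^2 .
\]
Fix such a $D$. Let $S_0$ sample $w_1=\lceil4\eps^{-1}\log(4d/\delta)\rceil$ coordinates independently and uniformly, scaled by $\sqrt{d/w_1}$. Then $S_0HD$ is an $\eps$-sketch for the span, since the relevant variance is at most $\frac d{w_1}\|HDp\|_\infty^2\|p'\|^2$.

Give each block the input $\unit(S_0HDx/\|x\|)$, with its own $S_0$. By Lemmas~\ref{lem:product}(2) and~\ref{lem:combine}(1,2), the blocks remain $O(\eps)$-estimates of the same quantities, and they are independent given $D$. The error analysis is unchanged. The time is $O(d\log d+R(w_1+\eps^{-1}\log\frac1\eps))$.

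\emph{The second variant.} Replace the direction $x/\|x\|$ by $\unit(Sx/\|x\|)$, using one CountSketch with $\lceil\eps^{-2}\delta^{-1}\rceil$ rows, and then use the first variant. By Lemmas~\ref{lem:product}(2) and~\ref{lem:combine}(1), the new correlation $\tilde\alpha$ satisfies $\EE(k(\tilde\alpha)-k(\alpha))^2=O(\eps^2\delta)$. Markov's inequality bounds the additional error by $O(\eps)$ with probability $1-\delta$. Substituting the new dimension in the previous runtime gives the last bound.
\end{proof}

\paragraph{Drawing the map.} Since $r_n\le a_n$, Lemma~\ref{lem:basic}(2) shows that only indices $n=O(L^3+L^2R^2)$ receive blocks. The coefficients $a_n$ in this range are found by truncated power series arithmetic, using $(\kappa_0\circ f)'=f'/(\pi\sqrt{1-f^2})$. The sequence $m$ is finitely supported, and the even and odd totals of $r$ are determined by the values of $k-\sum_tm_tJ_t$ at $\pm1$. So the allocation takes time polynomial in $L$ and $R$.

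\begin{proof}[Proof of Corollary~\ref{cor:dot}]
For $\alpha=1-u\in[0,1]$ we have $1\ge(1-u)^ne^{nu}\ge(1-u^2)^n\ge1-nu^2$. Hence, for $n\ge1$,
\[
|J_n(\alpha)-\alpha^n|\le nu^2e^{-nu}+e^{-n}\le1/n .
\]
By parity the same bound holds for negative $\alpha$. Run Definition~\ref{def:ntk}, without the factor $\sqrt{L+1}$, with $r_n=c_n1_{n\le1/\eps}$ and $m_n=c_n1_{n>1/\eps}$. This changes the kernel by at most $\eps$. The additive error analysis above applies, and each block takes time $O(\nnz(x)+\eps^{-1}\log^3\frac1\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Restrict $\Psi$ to unit vectors, divide it by $\sqrt{L+1}$, and replace outputs of norm above $2$ by zero. Applying \eqref{eq:goal} to $(y,z)$, $(y,y)$ and $(z,z)$ shows that $|\ip{\Psi(y),\Psi(z)}-k(\ip{y,z})|\le\eps$ with probability at least $1-3\delta$.

Let $M=\lfloor(450\eps)^{-2}\rfloor$, $B=\lfloor1/(8\delta)\rfloor$, and let $\eta$ be as in Lemma~\ref{lem:basic}(4). Take orthonormal vectors $e_0$ and $e_{ij}$ for $i\in[M]$, $j\in[B]$. For a uniform $T\in[B]^M$, independent of $\Psi$, put
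\[
z_{ij}=\sqrt{1-\eta}\,e_0+\sqrt\eta\,e_{ij},\qquad y_T=\sqrt{1-\eta}\,e_0+\sqrt{\eta/M}\sum_ie_{iT_i}.
\]
Then $\ip{y_T,z_{ij}}=1-\eta+\eta M^{-1/2}1_{T_i=j}$. Since $k$ is convex on $[0,1]$, the two possible kernel values differ by at least $1/(90\sqrt M)\ge5\eps$.

Let $Y=\Psi(y_T)+\sigma g$, with an independent standard Gaussian vector $g$ and $\sigma^2=\eps^2/(8\log\frac2\delta)$. Each $\ip{Y,\Psi(z_{ij})}$ is within $2\eps$ of the corresponding kernel value with probability at least $1-4\delta$. So the maximizing $j$ equals $T_i$ with probability at least $1-4B\delta\ge\frac12$. Fano's inequality and the independence of the $T_i$ give
\[
I(T;Y\mid\Psi)\ge M\big(\tfrac12\log B-\log2\big)=\Omega\big(\eps^{-2}\log\tfrac1\delta\big).
\]
On the other hand $\|\Psi(y_T)\|\le2$, so the capacity bound for the Gaussian channel gives
\[
I(T;Y\mid\Psi)\le\frac s2\log\Big(1+\frac4{s\sigma^2}\Big)\le\frac{\sqrt s}\sigma ,
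\]
where we used $\log(1+x)\le\sqrt x$. Thus $s=\Omega(\sigma^2\eps^{-4}\log^2\frac1\delta)=\Omega(\eps^{-2}\log\frac1\delta)$.
\end{proof}

\section{ReLU-CNTK: Normalized Expression and Properties}\label{app:cntk}
Fix nonzero images $y,z$. Arrays at layer $h$ are indexed by the pairs $e=(v,v')$ with $D_e^{(h)}>0$, and are extended by zero. Define
\[
(\mathcal C_hf)_e=\sum_a\omega^{(h)}_{v,a}(y)\,\omega^{(h)}_{v',a}(z)\,f_{e+a}.
\]
The coefficients are nonnegative, and by Cauchy--Schwarz they total at most one. Let
\[
\mathcal T_h(\beta,\tau)=\Big(\kappa_1(\mathcal C_h\beta),\ \ (1-\lambda_h)\,\kappa_0(\mathcal C_h\beta)\odot\mathcal C_h\tau+\lambda_h\kappa_1(\mathcal C_h\beta)\Big).
\]
Set $F_L(\beta,\tau)=\sum_{v,v'}p_v(y)p_{v'}(z)\tau_{(v,v')}$ and $F_{h-1}=F_h\circ\mathcal T_h$. Thus $F_h$ performs the layers after $h$ exactly and then pools.

\begin{lemma}\label{lem:normalized}
Let $\beta_e^{(0)}=\tau_e^{(0)}=\ip{y_v,z_{v'}}/(\|y_v\|\|z_{v'}\|)$. Then $\Theta^{(L)}_{cntk}(y,z)=\Lambda(y)\Lambda(z)F_0(\beta^{(0)},\tau^{(0)})$. Each $F_h$ is a power series with nonnegative coefficients totaling at most one, and has total degree at most one in the variables $\tau$.
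\end{lemma}
\begin{proof}
Let $(\beta^{(h)},\tau^{(h)})=\mathcal T_h(\beta^{(h-1)},\tau^{(h-1)})$. The definition of $\omega$ gives
\begin{equation}\label{eq:conv}
q^{-2}\sum_aD^{(h-1)}_{e+a}f_{e+a}=D_e^{(h)}(\mathcal C_hf)_e ,
\end{equation}
and both sides vanish if $D_e^{(h)}=0$. By induction, $\Gamma^{(h)}=q^{-2}D^{(h)}\odot\beta^{(h)}$ and $A^{(h)}=\mathcal C_h\beta^{(h-1)}$.

We claim that $\Pi^{(h-1)}=(h-1)D^{(h)}\odot\mathcal C_h\tau^{(h-1)}$ for $1\le h\le L$. This is clear for $h=1$. If it holds for some $h<L$, then
\[
\Pi^{(h-1)}\odot\dot\Gamma^{(h)}+\Gamma^{(h)}=hq^{-2}D^{(h)}\odot\tau^{(h)},
\]
and \eqref{eq:conv} gives it for $h+1$. The case $h=L$ yields $\Pi^{(L)}=(L-1)q^{-2}D^{(L)}\odot\tau^{(L)}$. Summing over $e$ proves the formula.

Each coordinate of $\mathcal T_h$ is a power series with nonnegative coefficients totaling at most one. Its first component does not involve $\tau$, and its second has degree at most one in $\tau$. The assertions about $F_h$ follow by downward induction.
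\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cntklower}]
For $h\ge1$ the arrays $\Gamma^{(h)},\dot\Gamma^{(h)},\Pi^{(h)}$ are nonnegative, so $A^{(h)}\ge0$ for $h\ge2$. Keep only the offset $a=0$ in $\Pi^{(L-1)}$, and use $\kappa_1(0)=\frac1\pi$ and $\kappa_0(0)=\frac12$. This gives
\[
\Pi_e^{(L)}\ge\Gamma_e^{(L-1)}\dot\Gamma_e^{(L)}\ge D_e^{(L-1)}/(2\pi q^4).
\]
By subadditivity of the square root, $\sum_v(N_v^{(L)})^{1/2}\le q\sum_v(N_v^{(L-1)})^{1/2}$. Hence $\sum_eD_e^{(L-1)}\ge q^{-2}\sum_eD_e^{(L)}=(d_1d_2)^2\Lambda(y)\Lambda(z)/(L-1)$, which proves the lemma.
\end{proof}

\paragraph{An example at large depth.} Suppose every patch covers the whole image, and let $n=d_1d_2$. For $h\ge1$, $N^{(h)}$ is constant on $\mathcal V$. Thus $p$ is uniform, and for $h\ge2$ all nonzero patch weights equal $n^{-1/2}$. If $v\ne v'$, at most $n-1$ offsets keep both pixels in the image, so that row of $\mathcal C_h$ totals at most $1-1/n$. By induction, $h\tau^{(h)}_{(v,v')}\le n$ for $v\ne v'$ and $1\le h<L$. Consequently
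\[
\frac{\Theta^{(L)}_{cntk}(y,z)}{\Lambda(y)\Lambda(z)}\le\frac1n+\frac n{L-1}.
\]
For $4\times4$ images, $q=7$ and large $L$, this is below $1/9$.

\section{CNTK Sketch: Sampling and Analysis}\label{app:cntksketch}
We first sample from $p(x)$ without computing $N^{(L)}$ on the whole image. To get constant-time access to pixels, we copy the nonzero entries into a preallocated zero array and erase them afterwards. Values at nodes are stored in the same way.

\begin{lemma}[Pixel sampling]\label{lem:sample}
There are $Rw_0$ independent random seeds, shared by all images, each of which determines a pixel with law $p(x)$ for every nonzero image $x$. There is an algorithm with runtime
\[
O\big(\nnz(x)+LRw_0\min\{L^2,d_1d_2\}\big)
\]
that, with probability at least $1-2\delta$, returns all these pixels and a number $\tilde\Lambda(x)\in(1\pm\eps)\Lambda(x)$.
\end{lemma}
\begin{proof}
The recursion for $N$ is linear, so $N_v^{(L)}(x)=\sum_uW_{vu}^2\|x_u\|^2$ for a nonnegative matrix $W$ that does not depend on $x$. Each row of $W$ has at most $\min\{(qL)^2,d_1d_2\}$ nonzero entries. Hence $M_v=\sum_uW_{vu}\|x_u\|$ satisfies
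\[
\sqrt{N_v^{(L)}}\le M_v\le qL\sqrt{N_v^{(L)}} .
\]
An alias table~\cite{Vos91} is built in linear time and samples a finite distribution in constant time. When drawing the map, compute $W$, its column sums $c_u$, and an alias table for each column. Given $x$, build a table for the weights $c_u\|x_u\|$ and compute $Z=\sum_uc_u\|x_u\|=\sum_vM_v$. This takes time $O(\nnz(x))$.

A \emph{trial} draws $u$ with probability $c_u\|x_u\|/Z$, then $v$ with probability $W_{vu}/c_u$, and accepts with probability $(N_v^{(L)})^{1/2}/M_v$. It takes time $O(\min\{L^2,d_1d_2\})$. The proposed pixel has law $M_v/Z$. So an accepted pixel has law $p(x)$, and the acceptance probability is
\[
\rho=\frac1Z\sum_v\sqrt{N_v^{(L)}}\ge\frac1{qL}.
\]

Each seed is a sequence of uniform random numbers driving successive trials, and it determines the first accepted pixel. Process the seeds in order, with a total budget of $n_0=8qLRw_0$ trials, so that only a finite part of each seed is needed. If the budget runs out, the sketch outputs zero. By the Chernoff bound this has probability at most $\Pr[\mathrm{Bin}(n_0,\rho)<Rw_0]\le e^{-Rw_0}\le\delta$.

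Finally, let $\tilde\rho$ be the acceptance frequency in $n_0$ further trials. Since $n_0\rho\ge8\eps^{-2}\log\frac2\delta$, we have $\tilde\rho\in(1\pm\eps)\rho$ with probability at least $1-\delta$. Set $\tilde\Lambda(x)=\sqrt{L-1}\,\tilde\rho Z/(q\,d_1d_2)$.
\end{proof}

In the next lemma a block uses the pixels determined by its seeds, with no budget. For the analysis we regard $\phi$ and $\psi$ as defined at every node.

\begin{lemma}[Invariant of a CNTK block]\label{lem:cntkblock}
For nonzero images, $\ip{B(y),B(z)}$ lies in $[-1,1]$ and is an $O(\eps)$-estimate of $\Theta^{(L)}_{cntk}(y,z)/(\Lambda(y)\Lambda(z))$.
\end{lemma}
\begin{proof}
We have $\|B(x)\|=\|\bar\psi\|\le1$. Define
\[
\tilde\beta_e^{(h)}=\ip{\phi_v^{(h)}(y),\phi_{v'}^{(h)}(z)},\qquad\tilde\tau_e^{(h)}=\ip{\psi_v^{(h)}(y),\psi_{v'}^{(h)}(z)},\qquad X_h=F_h(\tilde\beta^{(h)},\tilde\tau^{(h)}).
\]
By Lemma~\ref{lem:normalized}, $X_0$ is the target. Condition on the layers before $h$ and put $(\beta,\tau)=\mathcal T_h(\tilde\beta^{(h-1)},\tilde\tau^{(h-1)})$, so that $X_{h-1}=F_h(\beta,\tau)$.

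\emph{One pair of nodes.} Fix $e=(v,v')$ with $D_e^{(h)}>0$. Let $\mu,\nu$ be the vectors of step 2 for $y$ at $v$, and $\mu',\nu'$ those for $z$ at $v'$. They are unit vectors with
\[
\ip{\mu,\mu'}=(\mathcal C_h\tilde\beta^{(h-1)})_e=:\alpha,\qquad\ip{\nu,\nu'}=(\mathcal C_h\tilde\tau^{(h-1)})_e .
\]
For standard Gaussians $\xi,\xi'$ with correlation $\alpha$, we have $2\,\EE\xi_+\xi'_+=\kappa_1(\alpha)$ and $2\,\EE\step(\xi)\step(\xi')=\kappa_0(\alpha)$ by~\cite{CS09}. So before normalization the two $\psi$ vectors have squared norms of mean one and inner product of mean $\tau_e$. By Lemma~\ref{lem:hankel} these have variance $O(1/w)$. Lemma~\ref{lem:normal}(1) shows that $\tilde\tau_e^{(h)}$ is an $O(1/w)$-estimate of $\tau_e$.

The same facts hold for the $\phi$ vectors, with mean inner product $\beta_e=\kappa_1(\alpha)\ge0$. Let $u=1-\beta_e$. Convexity gives $\kappa_1(\alpha)\le(1+\alpha)/2$, so $\EE(\xi-\xi')^2\le4u$. Therefore
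\[
\EE(\xi_+-\xi'_+)^4\le\EE(\xi-\xi')^4=O(u^2),\qquad
\EE\big((\xi_+)^2-(\xi'_+)^2\big)^2\le\EE(\xi-\xi')^2(|\xi|+|\xi'|)^2=O(u).
\]
Together with Lemma~\ref{lem:hankel}, these verify the hypotheses of Lemma~\ref{lem:normal}(2). Thus $\tilde\beta_e^{(h)}$ is a sharp $O(1/w)$-estimate of $\beta_e$.

\emph{One layer.} A monomial of $F_h$ has the form $P$ or $P\tau_e$, where $P$ is a product of entries of $\beta$. By Lemma~\ref{lem:product}(1), the corresponding product $\tilde P$ is an $O(1/w)$-estimate of $P$. This holds although all pixels share the same matrices. With $\Delta=\tilde P-P$ and $\Delta'=\tilde\tau_e^{(h)}-\tau_e$,
\[
\tilde P\tilde\tau_e^{(h)}-P\tau_e=\tau_e\Delta+P\Delta'+\Delta\Delta',\qquad|\tilde P\tilde\tau_e^{(h)}-P\tau_e|\le|\Delta|+|\Delta'| .
\]
By Cauchy--Schwarz, $\tilde P\tilde\tau_e^{(h)}$ is an $O(1/w)$-estimate of $P\tau_e$. Lemma~\ref{lem:combine}(1) now shows that $X_h$ is conditionally an $O(1/w)$-estimate of $X_{h-1}$.

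\emph{Pooling and compression.} Condition on all layers and let $m(x)=\sum_vp_v(x)\psi_v^{(L)}(x)$. Then $X_L=\ip{m(y),m(z)}$. The error $\zeta(x)=\bar\psi(x)-m(x)$ has mean zero and $\EE\|\zeta(x)\|^2\le1/w_0$. Put $X_{L+1}=\ip{\bar\psi(y),\bar\psi(z)}$. Then
\[
|\EE X_{L+1}-X_L|=|\EE\ip{\zeta(y),\zeta(z)}|\le1/w_0,\qquad|X_{L+1}-X_L|\le\|\zeta(y)\|+\|\zeta(z)\| ,
\]
so $X_{L+1}$ is an $O(\eps)$-estimate of $X_L$. Given also the sample, $\ip{B(y),B(z)}$ is an $O(\eps)$-estimate of $X_{L+1}$, by Lemma~\ref{lem:product}(2) with $n=1$. The parameters total $O(L/w+\eps)=O(\eps)$, and Lemma~\ref{lem:combine}(2) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cntk}]
The error bound is trivial if an image is zero. Otherwise the $R$ blocks, run without a budget, are independent. By Lemmas~\ref{lem:cntkblock} and~\ref{lem:combine}(3), with probability $1-\delta$,
\[
\frac1R\sum_i\ip{B_i(y),B_i(z)}=\frac{\Theta^{(L)}_{cntk}(y,z)}{\Lambda(y)\Lambda(z)}+O(\eps).
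\]
With probability at least $1-4\delta$, Lemma~\ref{lem:sample} succeeds for both images. The algorithm then computes exactly these blocks, and $\tilde\Lambda(y)\tilde\Lambda(z)=(1+O(\eps))\Lambda(y)\Lambda(z)$. The average above lies in $[-1,1]$, so the total error is $O(\eps)\Lambda(y)\Lambda(z)$. Rescaling $\eps$ and $\delta$ gives part 1. The dimension is $R(w_0+1)$.

In each layer, a sampled pixel depends on at most $(qL)^2$ nodes. A block therefore needs $O(L\min\{d_1d_2,w_0L^2\})$ nodes, which a search down from the sampled pixels finds in linear time. Each node costs $O(w\log w)$. Pooling, with repeated pixels grouped, and the last CountSketch cost no more than the nodes do. The $R$ blocks thus take time
\[
O\big(RL\min\{d_1d_2,w_0L^2\}\,w\log w\big)=O\Big(\min\Big\{d_1d_2,\frac{L^2}\eps\Big\}\frac{L^2}{\eps^2}\log\frac L\eps\log\frac1\delta\Big).
\]
This dominates the second term in Lemma~\ref{lem:sample}, which proves part 2. For the last assertion, run the sketch with accuracy $\eps/(2\pi q^4(L-1))$ and apply Lemma~\ref{lem:cntklower}.
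\end{proof}

\end{document}
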